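\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{insight}[1]
  {\begin{leftbar}\noindent\textbf{Insight #1:}}{\end{leftbar}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{One Pair at a Time: A Short Proof and a Correction\\
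of the Pairwise Multimodal Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multimodal models are often trained on pairs of examples. Zhou, Zhang and
Liu (2026) state a bound on the difference in risk between two such models,
trained on different sets of modalities. We show that the bound is false as
printed for very small failure probabilities $\delta$, and we give a short
proof of a corrected version. The proof uses one elementary replacement
inequality and one supermartingale, and quotes only Hoeffding's lemma. The
corrected bound holds for every $\delta$, halves the complexity coefficient,
and has a confidence term of optimal order. It implies the printed
inequality, with the printed constants, for all
$\delta\ge 2e^{-8}\approx 0.00067$, and for every $\delta$ when the training
pairs are independent.
\end{abstract}

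\section{Introduction}

Multimodal learning combines sources such as images, text and sound in a
common latent representation. \citet{huang} showed, for pointwise losses,
that the quality of this representation determines which set of modalities
generalizes better. Retrieval and metric learning use losses on pairs, and
pairs formed from one sample are dependent. For this setting, the main
generalization theorem of \citet[Theorem~3.13]{zhou} asserts that, for every
$\delta\in(0,1)$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:printed}
r(\hat f_\cM)-r(\hat f_\cN)\le \gamma_\cS(\cM,\cN)
+8(L_1+L_2)\Rad_{\lfloor n/2\rfloor}(\cH\circ\cG)
+\frac{4\sqrt2\,C}{\sqrt n}+C\sqrt{\frac{2\ln(2/\delta)}{n(n-1)}}.
\end{equation}
Here $\hat f_\cM$ and $\hat f_\cN$ are empirical risk minimizers for two sets
of modalities, and $\gamma_\cS$ is their difference in representation
quality. The preprint contains no proof of \eqref{eq:printed}, so we compare
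our argument with the established proofs of bounds of this kind
(Table~\ref{tab}).

\begin{table}[ht]
\centering\small
\caption{Ingredients of three routes to a pairwise generalization bound.}
\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Task} & \textbf{Standard route} & \textbf{Maurer--Pontil}
 & \textbf{This paper}\\
\midrule
Dependent pairs & permutation average & interaction seminorm
 & permutation average\\
Random multipliers & symmetrization & symmetric telescoping
 & Lemma~\ref{lem:replace}\\
Removing the loss & vector contraction & induction, Slepian's lemma
 & no separate step\\
Tail bound & McDiarmid's inequality & McDiarmid's inequality
 & Hoeffding's lemma\\
\bottomrule
\end{tabular}
\end{table}

The simplest route we know is the standard one, developed for ranking by
\citet{clv} and for metric learning by \citet{cao}. It applies McDiarmid's
inequality, passes to disjoint pairs, symmetrizes, and then removes the loss.
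A general pairwise loss depends on two predictions, so the last step needs a
vector contraction inequality, such as that of \citet{maurer}. That
inequality has its own induction and rests on Khintchine's inequality.
\citet{mp} avoid disjoint pairs, but use Slepian's lemma and arrive at a
Gaussian complexity. This raises the following question:

\begin{framed}
\noindent\emph{In what form is the pairwise multimodal bound true, and how
little is needed to prove it?}
\end{framed}

Our contributions are the following.
\begin{itemize}
\item A proof in which one pass through the pairs does the work of
symmetrization, vector contraction and McDiarmid's inequality
(Section~\ref{sec:found}).
\item A corrected bound for all $\delta$ (Theorem~\ref{thm:main}). It implies
\eqref{eq:printed} for $\delta\ge2e^{-8}$, and for all $\delta$ if the
$n(n-1)$ pairs are drawn independently (Corollary~\ref{cor:printed}).
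\item A counterexample to \eqref{eq:printed} for $n$ i.i.d.\ observations
(Proposition~\ref{prop:false}). We do not prove the printed statement for all
$\delta$, because it is false.
\end{itemize}

The argument builds on earlier ideas. The permutation average is due to
\citet{hoeffding}, and the exponential supermartingale estimate is the
argument of \citet{hoeffding} and \citet{azuma}. Lemma~\ref{lem:replace}
compresses the independent-copy step of symmetrization and the two-maximizer
step in the contraction proofs of \citet{mz} and \citet{maurer}. \citet{mp}
also combine these two steps coordinate by coordinate. Our potential, with an
observed past and a Rademacher future, is modeled on the relaxations of
\citet{rss}. The reduction in Theorem~\ref{thm:main} follows \citet{huang}.

\section{Preliminaries}

\noindent\textbf{Multi-modal learning.~~}
An observation $z=(x,y)$ has law $\cD$, and its input
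$x=(x^{(1)},\dots,x^{(K)})$ has $K$ modalities. For $\cM\subseteq[K]$, the map
$p_\cM$ replaces each coordinate outside $\cM$ by the symbol $\perp$. Let
$\cG'$ be a class of maps from possibly incomplete inputs to a latent space,
and let $\cH$ be a class of real functions on that space. Put
\[
\cG_\cM=\{g'\circ p_\cM: g'\in\cG'\},\qquad \cG=\cG_{[K]},\qquad
\cF_\cM=\cH\circ\cG_\cM .
\]
The law of $y$ given $x$ depends on $x$ only through a true predictor
$f^*=h^*\circ g^*$.

\medskip
\noindent\textbf{Metric learning.~~}
On a pair $w=(z,z')$, a predictor $f$ incurs the loss
$\ell_f(w)=\ell(f(x),f(x');w)$. Its risk is $r(f)=\E\,\ell_f(W)$, where
$W\sim\cD\otimes\cD$. We treat two sampling schemes together.
\begin{itemize}
\item[(A)] The sample $\cS$ consists of $n\ge2$ i.i.d.\ observations, and
$\hat r(f)=\frac1{n(n-1)}\sum_{i\ne j}\ell_f(z_i,z_j)$. We set
$k=\lfloor n/2\rfloor$. This is the setting of \eqref{eq:printed}.
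\item[(B)] The sample $\cS$ consists of $k$ independent pairs
$W_i\sim\cD\otimes\cD$, and $\hat r(f)=\frac1k\sum_i\ell_f(W_i)$.
\end{itemize}
In both, $\hat f_\cM=\hat h_\cM\circ\hat g_\cM$ minimizes $\hat r$ over
$\cF_\cM$.

\section{Main Results}

We first fix the assumptions, then prove a uniform deviation bound, and
finally apply it to the comparison of modalities.

\subsection{Key Definitions and Assumptions}

\begin{definition}[\citealp{huang}]
The quality of a representation $g$ is
$\eta(g)=\inf_{h\in\cH}r(h\circ g)-r(f^*)$, and
$\gamma_\cS(\cM,\cN)=\eta(\hat g_\cM)-\eta(\hat g_\cN)$. The Rademacher
complexity of a class $\cF$ is
\[
\Rad_m(\cF)=\E\sup_{f\in\cF}\frac1m\sum_{i=1}^m\sigma_if(x_i),
\]
where the $x_i$ are i.i.d.\ inputs and the $\sigma_i$ are independent uniform
signs.
\end{definition}

As usual, predictors are integrable, empirical minimizers are measurable, and
each class of predictors has a countable subclass that is dense for pointwise
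convergence of sequences. Suprema may then be taken over that subclass.

\begin{assumption}\label{as:loss}
The loss takes values in $[0,C]$, and $\ell(a,b;w)$ is $L_1$-Lipschitz in $a$
and $L_2$-Lipschitz in $b$. We write $L=L_1+L_2$.
\end{assumption}

\begin{assumption}\label{as:class}
We have $g^*\in\cG$ and $h^*\in\cH$. Also $g'\circ p_\cM\in\cG'$ for all
$g'\in\cG'$ and $\cM\subseteq[K]$.
\end{assumption}

\begin{remark}
These are the assumptions of \citet{zhou}, with losses taken to be
nonnegative, as in their examples. If only $|\ell|\le C$ is known, apply our
results to $\ell+C$, with $2C$ in place of $C$. Assumption~\ref{as:loss} is
in force throughout. Among the upper bounds, only
Corollary~\ref{cor:printed} uses Assumption~\ref{as:class}, and only through
the inclusion $\cG_\cM\subseteq\cG$.
\end{remark}

\subsection{Foundational Findings: Replacing One Pair at a Time}
\label{sec:found}

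Give a random pair $W$, with inputs $x,x'$, two independent uniform signs
$\sigma,\sigma'$, and define
\[
T(f)=2L\bigl(\sigma f(x)+\sigma'f(x')\bigr).
\]
For real $u,v$ we have
$\E|\sigma u+\sigma'v|=\frac12(|u+v|+|u-v|)=\max(|u|,|v|)$. The Lipschitz
condition therefore gives, for any predictors $p,q$,
\begin{equation}\label{eq:lip}
|\ell_p(W)-\ell_q(W)|\le\tfrac12\,\E_{\sigma,\sigma'}|T(p)-T(q)|.
\end{equation}

\begin{lemma}[Replacement]\label{lem:replace}
For every finite class $\cF$ and every function $A:\cF\to\mathbb R$,
\[
\E\max_{f\in\cF}\bigl[A(f)+r(f)-\ell_f(W)\bigr]
\le\E\max_{f\in\cF}\bigl[A(f)+T(f)\bigr].
\]
\end{lemma}

\begin{proof}
Let $p=p(W)$ be the first maximizer on the left in a fixed ordering of $\cF$.
Let $q$ have the same law as $p$ and be independent of
$(W,\sigma,\sigma')$. Then $\E A(p)=\E A(q)$ and
$\E r(p)=\E r(q)=\E\ell_q(W)$. So the left side equals
\begin{align*}
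\E\Bigl[\tfrac12A(p)+\tfrac12A(q)+\ell_q(W)-\ell_p(W)\Bigr]
&\le\tfrac12\,\E\bigl[A(p)+A(q)+|T(p)-T(q)|\bigr]\\
&\le\tfrac12\,\E\bigl[\max_\cF(A+T)+\max_\cF(A-T)\bigr].
\end{align*}
The first inequality is \eqref{eq:lip}, and the second holds for either sign
of $T(p)-T(q)$. Finally, $T$ and $-T$ have the same law.
\end{proof}

We will use Hoeffding's lemma \citep{hoeffding}: if $V$ lies in an interval
of length $2C$, then
$\E e^{\lambda V}\le e^{\lambda\E V+\lambda^2C^2/2}$ for all $\lambda>0$.

\begin{theorem}\label{thm:uniform}
Fix a class $\cF$, a predictor $f_0$ and $t>0$. In either sampling scheme,
with probability at least $1-e^{-t}$,
\[
\Psi:=\sup_{f\in\cF}\bigl[r(f)-r(f_0)-\hat r(f)+\hat r(f_0)\bigr]
\le4L\,\Rad_{2k}(\cF)+C\sqrt{2t/k}.
\]
\end{theorem}

\begin{proof}
We may take $\cF$ finite, since the failure event for a countable class is an
increasing union of the corresponding events for finite subclasses.

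In scheme (A), shuffle the sample uniformly at random and read off $k$
disjoint pairs $W_1,\dots,W_k$. In both schemes the $W_i$ are then i.i.d.\
with law $\cD\otimes\cD$, and $\E[\ell_f(W_i)\mid\cS]=\hat r(f)$. Form $T_i$
from $W_i$ and fresh signs. Put
$D_i(f)=r(f)-r(f_0)-\ell_f(W_i)+\ell_{f_0}(W_i)$ and
\[
V_j=\E\Bigl[\max_{\cF}\Bigl(\sum_{i\le j}D_i+\sum_{i>j}T_i\Bigr)
\Bigm|W_1,\dots,W_j\Bigr],\qquad 0\le j\le k.
\]
Thus $V_0=4Lk\,\Rad_{2k}(\cF)$ and $k\Psi\le\E[V_k\mid\cS]$.

Condition on $W_{<j}=(W_1,\dots,W_{j-1})$. The function
$A=\sum_{i<j}D_i+\sum_{i>j}T_i$ is independent of the $j$th pair and its
signs. The term $\ell_{f_0}(W_j)-r(f_0)$ of $D_j$ has mean zero and does not
depend on $f$. Hence Lemma~\ref{lem:replace}, applied for each value of $A$,
gives
\[
\E[V_j\mid W_{<j}]\le V_{j-1}.
\]
Moreover, $W_j$ enters $V_j$ only through the term
$\ell_{f_0}(W_j)-\ell_f(W_j)\in[-C,C]$ inside the maximum. So, given
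$W_{<j}$, the variable $V_j$ lies in an interval of length $2C$, and
Hoeffding's lemma yields
$\E[e^{\lambda V_j}\mid W_{<j}]\le e^{\lambda V_{j-1}+\lambda^2C^2/2}$.
By Jensen's inequality and iteration,
\[
\E e^{\lambda k\Psi}\le\E e^{\lambda V_k}
\le e^{\lambda V_0+k\lambda^2C^2/2}.
\]
Markov's inequality with $\lambda=s/C^2$ gives
$\Prob(\Psi>V_0/k+s)\le e^{-ks^2/(2C^2)}$. Take $s=C\sqrt{2t/k}$.
\end{proof}

\begin{insight}{1}
The process $V_j$ starts at the complexity of the predictors and ends at the
uniform deviation of their losses. The usual intermediate quantities, namely
the expected deviation and the Rademacher complexity of the loss class, never
have to be bounded.
\end{insight}

\begin{remark}[Other kinds of predictor]
Apart from the value of $V_0$, the proof uses only \eqref{eq:lip} and the
symmetry of $T$. If the predictor is a score $f(x,x')$, such as a Mahalanobis
distance, and the loss is $L$-Lipschitz in it, take $T(f)=2L\sigma f(x,x')$.
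The complexity term becomes $2L\Rad_k$, computed on pairs.

For predictors in Euclidean $\mathbb R^d$, use one sign per coordinate in $T$
and in $\Rad$, and multiply $T$ by $\sqrt3$. A Rademacher sum $R$ satisfies
$\E R^4\le3(\E R^2)^2$, so H\"older's inequality gives
$(\E R^2)^{1/2}\le\sqrt3\,\E|R|$, and \eqref{eq:lip} follows. The coefficient
$4$ becomes $4\sqrt3<8$. Corollary~\ref{cor:printed} below therefore holds in
both of these settings.
\end{remark}

\subsection{Generalization Bounds and the Impact of Modality}

The comparison of modalities now follows directly.

\begin{theorem}[Corrected main theorem]\label{thm:main}
Let $\cM,\cN\subseteq[K]$ and $\delta\in(0,1)$. In either sampling scheme,
with probability at least $1-\delta/2$,
\begin{equation}\label{eq:main}
r(\hat f_\cM)-r(\hat f_\cN)\le\gamma_\cS(\cM,\cN)
+\underbrace{4(L_1+L_2)\,\Rad_{2k}(\cH\circ\cG_\cM)
+C\sqrt{\frac{2\ln(2/\delta)}{k}}}_{=:\,\Delta}.
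\end{equation}
\end{theorem}

\begin{proof}
By definition, $\eta(\hat g_\cN)\le r(\hat f_\cN)-r(f^*)$ and
$\eta(\hat g_\cM)\ge\inf_{\cF_\cM}r-r(f^*)$. Hence
\[
r(\hat f_\cM)-r(\hat f_\cN)-\gamma_\cS(\cM,\cN)
\le r(\hat f_\cM)-\inf_{\cF_\cM}r.
\]
For each $f_0\in\cF_\cM$ we have $\hat r(\hat f_\cM)\le\hat r(f_0)$. So
Theorem~\ref{thm:uniform} with $t=\ln(2/\delta)$ gives
$\Prob\bigl(r(\hat f_\cM)-r(f_0)>\Delta\bigr)\le\delta/2$. As $r(f_0)$
decreases to $\inf_{\cF_\cM}r$, these events increase to
$\{r(\hat f_\cM)-\inf_{\cF_\cM}r>\Delta\}$.
\end{proof}

\begin{corollary}\label{cor:printed}
Under Assumptions~\ref{as:loss} and~\ref{as:class}, inequality
\eqref{eq:printed} holds with probability at least $1-\delta/2$
\begin{itemize}
\item[(i)] in scheme (A), for all $n\ge2$ and $2e^{-8}\le\delta<1$;
\item[(ii)] in scheme (B) with $k=n(n-1)$, for all $n\ge2$ and $0<\delta<1$.
\end{itemize}
\end{corollary}

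\begin{proof}
In both cases $2k$ is a multiple of $\lfloor n/2\rfloor$. Splitting the
Rademacher sum into blocks of that length, and using $\cG_\cM\subseteq\cG$,
gives
$\Rad_{2k}(\cH\circ\cG_\cM)\le\Rad_{\lfloor n/2\rfloor}(\cH\circ\cG)$. Both
complexities are nonnegative. This proves (ii), where the last terms of
\eqref{eq:printed} and \eqref{eq:main} coincide.

For (i), put $t=\ln(2/\delta)\le8$. Since $k\ge(n-1)/2$ and
$2\sqrt n\le2\sqrt{n-1}+\sqrt2$,
\[
\sqrt{\frac{2t}k}\le\frac{2\sqrt n\,\sqrt t}{\sqrt{n(n-1)}}
\le\frac{2\sqrt t}{\sqrt n}+\sqrt{\frac{2t}{n(n-1)}}
\le\frac{4\sqrt2}{\sqrt n}+\sqrt{\frac{2t}{n(n-1)}}.\qedhere
\]
\end{proof}

\begin{remark}[Representation quality]
Since $\eta(\hat g_\cM)\le r(\hat f_\cM)-r(f^*)$, Theorem~\ref{thm:uniform}
with $f_0=f^*$ gives
\[
\eta(\hat g_\cM)\le\hat r(\hat f_\cM)-\hat r(f^*)+\Delta
\]
with probability at least $1-\delta/2$. This implies the companion bound of
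\citet[Theorem~3.14]{zhou} for all $\delta$ in case (ii). It also implies it
in scheme (A) for $\delta\ge2e^{-32}$, where the last term of $\Delta$ is at
most their term $8C/\sqrt{\lfloor n/2\rfloor}$.
\end{remark}

It remains to show that a restriction on $\delta$ in case (i) is necessary.
Let $\Phi$ be the standard normal distribution function.

\begin{proposition}\label{prop:false}
In scheme (A), there are problems satisfying Assumptions~\ref{as:loss}
and~\ref{as:class} for which \eqref{eq:printed} fails with probability
greater than $\delta/2$. Such a problem exists for $n=800$ and
$\delta=4^{-800}$. One also exists for every fixed $\delta<2\Phi(-12)$ and
every sufficiently large $n$.
\end{proposition}

\begin{proof}
Take $K=2$, $\cM=\{1,2\}$ and $\cN=\{2\}$. Let $x=(1,1)$ almost surely, and
let $y\in\{0,1\}$ have $\Prob(y=1)=(1-\varepsilon)/2$, where
$0<\varepsilon<1$. Let $\cG'$ consist of the zero map and
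$x\mapsto x^{(1)}$, with $\perp$ read as $0$. Let $\cH$ consist of the zero
map and the identity. Take $g^*=0$, $h^*=0$ and
\[
\ell_f(z,z')=\tfrac12|f(x)-y|+\tfrac12|f(x')-y'|.
\]
All predictions lie in $\{0,1\}$, and the assumptions hold with $C=1$ and
$L_1=L_2=\frac12$.

Almost surely, the predictors in $\cF_\cM$ are the constants $0$ and $1$,
while $\cF_\cN$ contains only $0$. We have $r(1)-r(0)=\varepsilon$. The zero
map belongs to $\cH$, so $\eta\equiv0$ and $\gamma_\cS(\cM,\cN)=0$. Also
$\hat r(f)=\frac1n\sum_i|f(x_i)-y_i|$. Thus, on the event $E$ that more than
half of the labels are $1$, the left side of \eqref{eq:printed} equals
$\varepsilon$. Since
$\Rad_k(\cH\circ\cG)=\frac1{2k}\E|\sum_{i\le k}\sigma_i|\le\frac1{2\sqrt k}$,
the right side is at most
\[
B=\frac4{\sqrt{\lfloor n/2\rfloor}}+\frac{4\sqrt2}{\sqrt n}
+\sqrt{\frac{2\ln(2/\delta)}{n(n-1)}}.
\]

For $n=800$ and $\delta=4^{-800}$, take $\varepsilon=\frac12$. Then
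$B<0.2+0.2+0.06<\varepsilon$. All labels equal $1$ with probability
$4^{-800}$, so $\Prob(E)>\delta/2$.

For fixed $\delta$, take $\varepsilon=a/\sqrt n$ with $a>0$ fixed. The central
limit theorem for bounded triangular arrays gives $\Prob(E)\to\Phi(-a)$,
while $\sqrt n\,B\to8\sqrt2<12$. Choose $a=12$.
\end{proof}

\begin{insight}{2}
Because $a$ is arbitrary, larger absolute constants cannot repair
\eqref{eq:printed}. In this example, a remainder $b(\delta)/\sqrt n$ is valid
for all large $n$ only if $\Phi(-b(\delta))\le\delta/2$. This forces
$b(\delta)\ge(1-o(1))\sqrt{2\ln(2/\delta)}$ as $\delta\to0$. The confidence
term in \eqref{eq:main} is $2C\sqrt{\ln(2/\delta)/n}$ for even $n$, so it is
asymptotically optimal within a factor $\sqrt2$. The empirical risk in the
example is an ordinary sample mean, so the failure persists if the risks in
\eqref{eq:printed} are read as pointwise risks.
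\end{insight}

\section{Conclusion}

The pairwise multimodal bound follows from replacing one pair at a time by a
signed sum of its two predictions. Its confidence term is governed by the
number of independent pairs, which for $n$ observations is
$\lfloor n/2\rfloor$ rather than $n(n-1)$. With this correction, the term
$4\sqrt2\,C/\sqrt n$ can be dropped and the complexity coefficient halved.
The printed inequality holds for $\delta\ge2e^{-8}$ and can fail for
$\delta<2\Phi(-12)$. We have not located the exact threshold between these
values.

\section*{Impact Statement}

This work is theoretical. It identifies confidence levels at which a
guarantee for modality selection can be relied on, and supplies a valid
replacement at all levels.

\end{document}
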